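# Moving maxima representation of the extremes of componentwise filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** A componentwise filter is a stationary time series in which each component is an arbitrary measurable function of its own innovations, the innovation vectors being independent with a common copula. For every copula and dimension we characterise, in terms of a single innovation vector, the pairs of max-stable limits that such a series and its associated independent sequence can have. If all pairwise maximal correlations of the copula are less than one, they are exactly the limits of M5 processes with nonlinear signatures and the same copula. For other copulas, M4 components must be added on specified sets of coordinates. We obtain the exact range of the multivariate extremal index at each point, given the marginal indices. For equal positive marginal indices we also obtain the joint range of the two tail dependence coefficients.

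## 1 Introduction

Smith and Weissman (1996) proposed the M4 processes as a class that approximates the extremal behaviour of very general multivariate time series. Ferreira (2011) extended them to the M5 processes, whose innovations are coupled by a copula. She computed their extreme value limits, observed that clustering can raise or lower tail dependence, and left the range of the resulting dependence structures for future work. Here we determine what extremal dependence a given innovation copula can produce, whatever the dynamics of the individual components.

Let $\mathbf Z=(Z_1,\dots,Z_d)$ have standard Fréchet margins and copula $C_{\mathbf Z}$, and let $\mathbf Z_{l,n}$, $l\ge1$, $n\in\mathbb Z$, be independent copies of $\mathbf Z$. In the M5 process $Y_{n,j}=\max_l\max_k\alpha_{l,k,j}Z_{l,n-k,j}$, each component reads only its own innovations. We keep this property alone. A *componentwise filter* is a process
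$$Y_{n,j}=\Phi_j\big((Z_{l,n-k,j})_{l\ge1,\,k\in\mathbb Z}\big),\qquad j=1,\dots,d, \tag{1}$$
where the $\Phi_j$ are nonnegative measurable functions. Up to marginal transformations, this includes univariate ARMA or GARCH models joined by a copula of their innovations, as in Patton (2006).

For $\boldsymbol\tau\in[0,\infty)^d$ put $A_{\boldsymbol\tau}=\{\mathbf x\in[0,\infty)^d:\max_j\tau_jx_j>1\}$. An *exponent measure* is a measure on $[0,\infty)^d\setminus\{\mathbf 0\}$ that is finite on these sets and homogeneous of order $-1$. Let $\mathbf M_n$ be the componentwise maximum of $\mathbf Y_1,\dots,\mathbf Y_n$. A stationary sequence *has limits* $(\hat\nu,\nu)$ if $\hat\nu$ and $\nu$ are exponent measures and, for all $\boldsymbol\tau$,
$$nP(\mathbf Y_1\in nA_{\boldsymbol\tau})\to\hat\Gamma(\boldsymbol\tau):=\hat\nu(A_{\boldsymbol\tau}),\qquad -\log P(\mathbf M_n\notin nA_{\boldsymbol\tau})\to\Gamma(\boldsymbol\tau):=\nu(A_{\boldsymbol\tau}), \tag{2}$$
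with $\hat\Gamma(\mathbf e_j)=1$ at each unit vector. Thus $\hat\nu$ and $\nu$ describe the max-stable limits $\hat H$ and $H$ for the associated independent sequence and for the sequence itself. The multivariate extremal index (Nandagopalan, 1990) is $\theta(\boldsymbol\tau)=\Gamma(\boldsymbol\tau)/\hat\Gamma(\boldsymbol\tau)$, and the marginal indices are $\theta_j=\Gamma(\mathbf e_j)\in[0,1]$. No mixing condition is imposed.

Call a nonempty $J\subset\{1,\dots,d\}$ *linked* if there are variables $g_{m,j}(Z_j)$, $j\in J$, with mean 0 and variance 1, such that
$$E\big(g_{m,j}(Z_j)-g_{m,k}(Z_k)\big)^2\to0\quad(m\to\infty),\qquad j,k\in J.$$
Singletons and nonempty subsets of linked sets are linked. A pair is linked exactly when its maximal correlation is one. An *admissible innovation* is either a copy of $\mathbf Z$ or a vector $U\mathbf 1_J$, where $U$ is standard Fréchet and $J$ is a linked set with at least two elements. The second kind is the innovation of an M4 process on $J$. A *nonlinear M5 process* is a finite-valued process
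$$Y_{n,j}=\sup_{l\ge1}\ \sup_{k\in\mathbb Z}f_{l,k,j}(\xi_{l,n-k,j}), \tag{3}$$
where the signatures $f_{l,k,j}$ are nonnegative Borel functions and the $\boldsymbol\xi_{l,n}$ are independent admissible innovations whose law depends only on the row $l$. If no pair is linked, every row has copula $C_{\mathbf Z}$.

Our main result, Theorem 3.2, states that the classes (1) and (3) have exactly the same limits, and it describes these limits through one innovation vector.

The approximation of Smith and Weissman (1996) places no restriction on the innovations. Neither do the constructions of series with a prescribed tail process (Dombry *et al.*, 2018; Janßen, 2019) or the bounds on $\theta(\boldsymbol\tau)$ of Martins and Ferreira (2005), Ehlert and Schlather (2008) and Ferreira and Ferreira (2020). For given innovations, joint extremes have been found for particular dynamics (Ferreira, 2011; Mentemeier and Wintenberger, 2022).

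In information theory, the production of a joint law by separate functions of correlated sequences is called non-interactive simulation. Maximal correlation and hypercontractivity give necessary conditions (Witsenhausen, 1975; Ahlswede and Gács, 1976; Kamath and Anantharam, 2016), and exponential rates for rare events are known for finite alphabets (Yu *et al.*, 2021). Tail dependence requires the joint probabilities themselves, to first order. These are supplied by Proposition 2.2.

In Section 2 we show that simultaneous rare events in components that are not linked are caused by one common innovation. Section 3 contains the representation theorem. In Section 4 we find the range of the multivariate extremal index and make it explicit for max-stable and Student innovations. The last section compares the tail dependence coefficients of $\hat H$ and $H$.

## 2 Rare events and common shocks

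In this section $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ are independent admissible innovations and $\mathcal F_i=\sigma(\boldsymbol\xi_1,\dots,\boldsymbol\xi_i)$. The arrays in (1) and (3) take this form when enumerated in any order. A vector $(X_1,\dots,X_d)$, or a family of events $(A_1,\dots,A_d)$, is *componentwise* if its $j$th entry is determined by $(\xi_{i,j})_{i\ge1}$ for each $j$.

There is a constant $c\in(0,1]$, depending only on $C_{\mathbf Z}$, with the following property. If $\boldsymbol\xi$ is admissible, $J$ is not linked, $r=|J|\ge2$, and the variables $g_j=g_j(\xi_j)$ are square integrable, then
$$\frac1{r(r-1)}\sum_{j<k,\ j,k\in J}E(g_j-g_k)^2\ \ge\ c\sum_{j\in J}\operatorname{Var}g_j. \tag{4}$$
Indeed, suppose that no such constant exists for $\boldsymbol\xi=\mathbf Z$. After centring and scaling, we obtain variables whose variances sum to $r$ and whose differences tend to zero in $L^2$. Each variance then tends to one, so $J$ is linked. For $\boldsymbol\xi=U\mathbf 1_{J_0}$ we have $J\not\subset J_0$. Hence some $g_k$ is constant, and $E(g_j-g_k)^2\ge\operatorname{Var}g_j$ for all $j$.

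The next result lets each component, from its own innovations alone, single out the innovation responsible for its rare event. It is related in spirit to the local structure of small noise-stable sets (Bourgain's appendix to Friedgut, 1999; Keevash *et al.*, 2024). The proof uses the geometric mean of density processes, as in the theory of Hellinger processes (Jacod and Shiryaev, 2003, Chapters IV and V).

**Proposition 2.1.** *Let $u\ge2$, and let $(A_1,\dots,A_d)$ be componentwise events with $P(A_j)\le\delta=e^{-u^2}$. Write $A_J=\bigcap_{j\in J}A_j$. There are $\sigma_1,\dots,\sigma_d$ with values in $\{1,2,\dots,\infty\}$, each $\sigma_j$ a stopping time of $(\xi_{i,j})_{i\ge1}$, such that*

(a) *$P(\sigma_j=i\mid\mathcal F_{i-1})\le e^{-u}$ for every finite $i$;*

(b) *$P(A_j\cap A_k,\ \sigma_j\ne\sigma_k)\le K\delta/u$ for all $j,k$;*

(c) *$P(A_J,\ \sigma_j=\infty)\le K\delta/u$ whenever $j\in J$ and $J$ is not linked.*

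*The constant $K$ depends only on $C_{\mathbf Z}$.*

**Proof.** Let $a_{i,j}=P(A_j\mid\mathcal F_i)$, $i\ge0$. By independence, $a_{i,j}$ is a function of $\xi_{1,j},\dots,\xi_{i,j}$. Almost surely on $A_j$, this martingale is positive and tends to one.

*Step 1: the martingales stay comparable.* If $T$ is the first $i$ with $a_{i,j}>e^ta_{i,k}$, then
$$P(A_k,\,T<\infty)=E(a_{T,k};T<\infty)\le e^{-t}E(a_{T,j};T<\infty)\le e^{-t}\delta .$$
Exchange $j$ and $k$ and integrate over $t>0$. For $\Delta_{jk}=\sup_i|\log a_{i,j}-\log a_{i,k}|$ this gives
$$E(\Delta_{jk};A_j\cap A_k)\le2\delta. \tag{5}$$

*Step 2: their growth occurs in large jumps.* Suppose that $J$ is not linked and $P(A_J)>0$. With $r=|J|$, put
$$G_i=\prod_{j\in J}a_{i,j}^{1/r},\qquad G_i^*=\max_{m\le i}G_m,\qquad R_i=\frac{G_i}{G_i^*},\qquad D_i=\min\Big(\log\frac{G_i^*}{G_{i-1}^*},\,u\Big).$$
We claim that, with $B=18u/c$,
$$E\big(G_i(B+R_i+D_i)\mid\mathcal F_{i-1}\big)\le G_{i-1}(B+R_{i-1}). \tag{6}$$

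Condition on $\mathcal F_{i-1}$. If $G_{i-1}=0$, both sides vanish. Otherwise $f_j=a_{i,j}/a_{i-1,j}$ is a function of $\xi_{i,j}$ with mean one. Put $g=\prod_{j\in J}f_j^{1/r}$. This is the geometric mean of the numbers $\sqrt{f_jf_k}$, $j<k$, so it does not exceed their average. Since $E\sqrt{f_jf_k}=1-\frac12E(\sqrt{f_j}-\sqrt{f_k})^2$, inequality (4) gives
$$1-Eg\ge c\sum_{j\in J}\operatorname{Var}\sqrt{f_j}.$$
Moreover, $g$ lies between the smallest and the largest $f_j$, and $E(\sqrt{f_j}-1)^2=2(1-E\sqrt{f_j})\le2\operatorname{Var}\sqrt{f_j}$. Hence
$$E(\sqrt g-1)^2\le\sum_{j\in J}E(\sqrt{f_j}-1)^2\le\frac2c\,(1-Eg). \tag{7}$$

Write $x=R_{i-1}\le1$. Then $R_i+D_i=\min(xg,1)+\min(\log^+(xg),u)\le\min(xg,1+u)$, and
$$g\min(xg,1+u)\le x(2g-1)+9u(\sqrt g-1)^2 .$$
For $g\le4$ the last inequality follows from $(g-1)^2\le9(\sqrt g-1)^2$, and for $g>4$ from $g\le4(\sqrt g-1)^2$. By (7) and $Eg\le1$, its right side has expectation at most $x+B(1-Eg)$. Adding $B\,Eg$ proves (6).

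Summing (6) gives $\sum_iE(G_iD_i)\le(B+1)\delta$. Since $P(A_J\mid\mathcal F_i)\le\min_{j\in J}a_{i,j}\le G_i$, we conclude that
$$E\Big(\sum_{i\ge1}D_i;\ A_J\Big)\le19u\delta/c. \tag{8}$$

*Step 3: choice of a level.* Let $I=[-u^2,-u)$, whose length is at least $u^2/2$. For $s\in I$ and a sequence $y=(y_i)_{i\ge0}$ in $[-\infty,0]$ with running maxima $y_i^*$, set
$$\sigma(y,s)=i\quad\text{if}\quad y_{i-1}^*\le s<y_i^*-u,$$
and $\sigma(y,s)=\infty$ if there is no such $i$. Suppose that $y$ and $y'$ are finite, start at or below $-u^2$, and tend to zero. Then
$$\operatorname{Leb}\{s\in I:\sigma(y,s)=\infty\}\le\sum_i\min(y_i^*-y_{i-1}^*,u), \tag{9}$$
$$\operatorname{Leb}\{s\in I:\sigma(y,s)\ne\sigma(y',s)\}\le4u\sup_i|y_i-y_i'|. \tag{10}$$

Inequality (9) holds because the disjoint intervals $[y_{i-1}^*,y_i^*)$ cover $I$. For (10), note that $\sigma(y,s)=i$ implies $[s,s+u]\subset[y_{i-1}^*,y_i^*)\cap[-u^2,0]$. So $\sigma(y,\cdot)$ takes at most $u$ finite values. For each such value $i$, the set where $\sigma(y,s)=i\ne\sigma(y',s)$ has measure at most $2\sup_m|y_m-y'_m|$. The same holds with $y$ and $y'$ exchanged.

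Let $\sigma_j=\sigma((\log a_{i,j})_i,s)$. This is a stopping time of the $j$th sequence, and Markov's inequality gives (a) for every $s$. Now average over $s$ uniformly in $I$. By (5) and (10), the probability in (b) has average at most $16\delta/u$.

For (c), compare $(\log a_{i,j})_i$ with $(\log G_i)_i$. Their uniform distance is at most $r^{-1}\sum_{k\in J}\Delta_{jk}$. By (5) and (8)–(10), the probability in (c) has average at most $(16+38/c)\delta/u$. Finally, choose $s$ at which the sum of these finitely many probabilities does not exceed its average. $\square$

An *alphabet* is a finite subset $S$ of some $[0,\infty)^w$ that contains 0 and is closed under componentwise maxima. Measures on $S^d$, including image measures, are always restricted to $S^d\setminus\{\mathbf 0\}$. We write $\mathcal L(\mathbf X)$ for the restricted law of $\mathbf X$, and $\|\cdot\|$ for the sum of the absolute masses.

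For $0<\epsilon<1$, an *$\epsilon$-shock* is a measure
$$\mathcal L\big(f_1(\xi_1),\dots,f_d(\xi_d)\big),$$
where $\boldsymbol\xi$ is one admissible innovation and the $f_j$ are Borel maps into $S$ with $P(f_j(\xi_j)\ne0)\le\epsilon$. Let $\mathcal C_\epsilon(S)$ be the closed convex cone generated by the $\epsilon$-shocks, and put
$$\mathcal C(S)=\bigcap_{\epsilon}\mathcal C_\epsilon(S).$$
Two properties follow from the definition. First, $\mathcal C(S)$ contains the point mass $\delta_{\mathbf x}$ whenever the support $\{j:x_j\ne0\}$ is linked. Second, a coordinatewise map $S^d\to S'^d$ that fixes $\mathbf 0$ sends $\mathcal C(S)$ into $\mathcal C(S')$.

**Proposition 2.2.** *Let $S$ be an alphabet and $\eta>0$.*

(a) *There is $\delta_0>0$ such that every componentwise $\mathbf X\in S^d$ with $P(\mathbf X\ne\mathbf 0)\le\delta_0$ satisfies*
$$\operatorname{dist}\big(\mathcal L(\mathbf X),\mathcal C(S)\big)\le\eta\,P(\mathbf X\ne\mathbf 0).$$

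(b) *Every $\kappa\in\mathcal C(S)$ is within $\eta$ of a finite sum of shocks. It is also within $\eta$ of a finite sum of measures $\mathcal L(\mathbf X)$, where each $\mathbf X$ is a componentwise function of finitely many independent copies of $\mathbf Z$.*

**Proof.** (a) Let $\delta=P(\mathbf X\ne\mathbf 0)=e^{-u^2}$ with $u\ge2$, and apply Proposition 2.1 to $A_j=\{X_j\ne0\}$. For $1\le i\le\infty$ define $\mathbf X^i$ by $X_j^i=X_j1\{\sigma_j=i\}$. Outside the events in Proposition 2.1(b), at most one $\mathbf X^i$ is nonzero, and it equals $\mathbf X$. In all cases at most $d$ of them are nonzero. Hence
$$\Big\|\mathcal L(\mathbf X)-\sum_{1\le i\le\infty}\mathcal L(\mathbf X^i)\Big\|=O(\delta/u). \tag{11}$$

For finite $i$, condition on all innovations other than $\boldsymbol\xi_i$. Then $X_j^i$ is a function of $\xi_{i,j}$. Since $\{\sigma_j=i\}\in\mathcal F_i$, it is nonzero with conditional probability at most $P(\sigma_j=i\mid\mathcal F_{i-1})\le e^{-u}$. Thus $\mathcal L(\mathbf X^i)$ is a mixture of $e^{-u}$-shocks. By Proposition 2.1(c), $\mathcal L(\mathbf X^\infty)$ gives mass $O(\delta/u)$ to the points whose support is not linked.

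It follows that the probability measure $\mathcal L(\mathbf X)/\delta$ is within $O(1/u)$ of $\mathcal C_{e^{-u}}(S)$. As $\delta\to0$, every limit point of such measures lies in every $\mathcal C_\epsilon(S)$. Compactness gives (a).

(b) By Carathéodory's theorem, $\kappa$ is within $\epsilon$ of a nonnegative combination of at most $|S|^d$ $\epsilon$-shocks. Replacing the coefficients by their integer parts changes this combination by at most $d|S|^d\epsilon$. This proves the first assertion.

For the second, a shock of $U\mathbf 1_J$ is a finite sum of measures $b\,\delta_{\mathbf x}$, where $0<b<1$ and $\mathbf x$ has linked support. We approximate each of them by the argument of Witsenhausen (1975). For $j$ in the support of $\mathbf x$, choose standardised variables $g_j(Z_j)$ with all correlations close to one, and let
$$X_j=x_j\,1\Big\{N^{-1/2}\sum_{i=1}^Ng_j(Z_{i,j})>z\Big\},$$
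where the $\mathbf Z_i$ are independent copies of $\mathbf Z$ and $z$ is the upper $b$-quantile of the standard normal law. Set the other $X_j$ to zero. By the multivariate central limit theorem, $\mathcal L(\mathbf X)$ is as close as desired to $b\,\delta_{\mathbf x}$, if first the correlations and then $N$ are large enough. $\square$

## 3 Domains of max-attraction of componentwise filters

We regard a point of $(S^N)^d$ as a *pattern* $(\mathbf x_1,\dots,\mathbf x_N)$ of $N$ successive vectors in $S^d$. For a measure $\kappa$ on patterns, let $\kappa^+$ be the sum over $k$ of its images under the $k$th term $\mathbf x_k$, and let $\kappa^\vee$ be its image under $\max_k\mathbf x_k$. Define
$$\mathcal P(S)=\text{closure of }\big\{(\kappa^+,\kappa^\vee):\ \kappa\in\mathcal C(S^N),\ N\ge1\big\}.$$
Patterns can be padded with zeros, so $\mathcal P(S)$ is a closed convex cone. For $\kappa\in\mathcal C(S)$, the image of $\kappa/N$ under $\mathbf x\mapsto(\mathbf x,\dots,\mathbf x)$ gives the pair $(\kappa,\kappa/N)$. Therefore
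$$(\kappa,\kappa)\in\mathcal P(S)\quad\text{and}\quad(\kappa,0)\in\mathcal P(S),\qquad\kappa\in\mathcal C(S). \tag{12}$$

The clusters of a general filter need not have bounded size or duration. The following proposition reduces them to finite patterns by componentwise operations.

**Proposition 3.1.** *For each $m$, let $\mathbf X_1,\dots,\mathbf X_{r_m}\in S^d$ be componentwise vectors, depending on $m$, with $m\sum_kP(\mathbf X_k\ne\mathbf 0)\le b$. Then every limit point, as $m\to\infty$, of*
$$\Big(m\sum_k\mathcal L(\mathbf X_k),\ m\,\mathcal L\big(\max_k\mathbf X_k\big)\Big)$$
*belongs to $\mathcal P(S)$.*

**Proof.** Let $Q=\#\{k:\mathbf X_k\ne\mathbf 0\}$ and $Q_j=\#\{k:X_{k,j}\ne0\}$. Fix integers $L_0\ge2$ and $N\ge1$. Since $\sum_{L\ge1}P(Q>L)\le EQ\le b/m$, there is $L=L(m)\in\{1,\dots,L_0\}$ with
$$mL\,P(Q>L)\le b/\log L_0 .$$

Put $X'_{k,j}=X_{k,j}1\{Q_j\le L\}$ and $\mathbf X_k''=\mathbf X_k-\mathbf X_k'$. These vectors are componentwise, and at most $dL$ of the $\mathbf X'_k$ are nonzero. Both $\mathbf X'_k$ and $\mathbf X''_k$ can be nonzero only if $Q>L$. Consequently
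$$m\Big\|\sum_k\big(\mathcal L(\mathbf X_k)-\mathcal L(\mathbf X_k')-\mathcal L(\mathbf X_k'')\big)\Big\|+m\Big\|\mathcal L(\max_k\mathbf X_k)-\mathcal L(\max_k\mathbf X_k')\Big\|\le\frac{(3d+2)b}{\log L_0}.$$

By averaging over all maps $\varphi:\{1,\dots,r_m\}\to\{1,\dots,N\}$, we find one that fails to be injective on $\{k:\mathbf X_k'\ne\mathbf 0\}$ with probability at most $(dL)^2P(Q>0)/N$. Put $\mathbf V_i=\max\{\mathbf X_k':\varphi(k)=i\}$, the empty maximum being $\mathbf 0$. The pattern $\mathbf V=(\mathbf V_1,\dots,\mathbf V_N)$ is componentwise, and
$$\mathcal L(\mathbf V)^\vee=\mathcal L(\max_k\mathbf X_k'),\qquad m\Big\|\mathcal L(\mathbf V)^+-\sum_k\mathcal L(\mathbf X_k')\Big\|\le\frac{2(dL_0)^3b}{N}.$$

By Proposition 2.2(a), $m\mathcal L(\mathbf V)$ is within $o(1)$ of $\mathcal C(S^N)$, and $m\sum_k\mathcal L(\mathbf X_k'')$ is within $o(1)$ of $\mathcal C(S)$. In view of (12), every limit point in the statement is within $(3d+2)b/\log L_0+2(dL_0)^3b/N$ of $\mathcal P(S)$. Let $N\to\infty$ and then $L_0\to\infty$. $\square$

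For an alphabet $S\subset[0,\infty)$, let $q_S(x)$ be the largest element of $S$ strictly below $x$, with $q_S(0)=0$. We apply $q_S$ to each coordinate and write $\nu_S$ for the image of an exponent measure $\nu$.

**Theorem 3.2.** *Let $C_{\mathbf Z}$ be any copula, and let $\hat\nu,\nu$ be exponent measures with $\hat\nu(A_{\mathbf e_j})=1$ for all $j$. The following are equivalent.*

(a) *Some componentwise filter (1) has limits $(\hat\nu,\nu)$.*

(b) *Some nonlinear M5 process (3) has limits $(\hat\nu,\nu)$.*

(c) *$(\hat\nu_S,\nu_S)\in\mathcal P(S)$ for every alphabet $S\subset[0,\infty)$.*

**Proof.** *Each of (a) and (b) implies (c).* For fixed $m$, (2) and homogeneity give
$$P(\mathbf M_r\in mrA_{\boldsymbol\tau})\to1-e^{-\Gamma(\boldsymbol\tau)/m}\qquad(r\to\infty).$$
Given finitely many vectors $\boldsymbol\tau$, we can therefore take $r_m$ so large that, with $n_m=mr_m$,
$$mP(\mathbf M_{r_m}\in n_mA_{\boldsymbol\tau})\to\Gamma(\boldsymbol\tau),\qquad mr_mP(\mathbf Y_1\in n_mA_{\boldsymbol\tau})\to\hat\Gamma(\boldsymbol\tau). \tag{13}$$

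A measure on $S^d\setminus\{\mathbf 0\}$ is determined linearly by its values on the sets $\{\mathbf x:x_j\ge s_j\text{ for some }j\}$, where $s_j\in(S\setminus\{0\})\cup\{\infty\}$. Their preimages under $q_S$ are the sets $A_{\boldsymbol\tau}$ with $\tau_j=1/s_j$. Use these vectors in (13) and put $\mathbf X_k=q_S(\mathbf Y_k/n_m)$. As $q_S$ commutes with maxima, the pair in Proposition 3.1 converges to $(\hat\nu_S,\nu_S)$. This proves (c).

*Condition (c) implies (b).* We superpose approximations that act on overlapping ranges of magnitudes. For integers $s\ge1$ let $S_s=\{0\}\cup\{e^{i/s}:0\le i\le s^2\}$. Choose $N_s$ and $\kappa_s\in\mathcal C(S_s^{N_s})$ with
$$\|\kappa_s^+-\hat\nu_{S_s}\|+\|\kappa_s^\vee-\nu_{S_s}\|<e^{-2s}. \tag{14}$$
Let $s(m)$ be a nondecreasing integer sequence tending to infinity so slowly that, for large $m$,
$$s(2m)\le s(m)+1,\qquad s(m)\le m/2,\qquad N_{s(m)}\le m .$$

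For each $m\ge1$, write $s=s(m)$. Proposition 2.2(b) provides finitely many shocks whose sum is $e^{-m}s^{-1}\tilde\kappa_m$, with $\tilde\kappa_m$ so close to $\kappa_s$ that it also satisfies (14). Give each of these shocks its own row $l$ in (3). As signatures $f_{l,k,j}$, $1\le k\le N_s$, take the functions defining the shock, multiplied by $e^m$. Set the other signatures to zero. We call these rows *group $m$*.

Let $\pi_l$ be the restricted law of the pattern produced by one innovation of row $l$. Since $\|\tilde\kappa_m^+\|\le d+1$, we have $\sum_l\|\pi_l^+\|<\infty$. Hence almost surely only finitely many terms in (3) are nonzero.

Fix $\boldsymbol\tau\ne\mathbf 0$. We claim that
$$n\sum_l\pi_l^+(nA_{\boldsymbol\tau})\to\hat\Gamma(\boldsymbol\tau),\qquad n\sum_l\pi_l^\vee(nA_{\boldsymbol\tau})\to\Gamma(\boldsymbol\tau). \tag{15}$$
Put $t=\log n$ and $a=1+\max_{\tau_j>0}|\log\tau_j|$. Group $m$ contributes $\beta_m/s$ to the first expression, where $s=s(m)$ and
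$$\beta_m=e^{t-m}\,\tilde\kappa_m^+(e^{t-m}A_{\boldsymbol\tau}).$$
The following estimates hold.

- If $t-m\ge s+a$, then $\beta_m=0$, because $\max S_s=e^s$.
- If $t-m<s+a$, then $\beta_m\le\hat\Gamma(\boldsymbol\tau)+e^{a-s}$, by (14), homogeneity and $q_{S_s}(x)\le x$.
- If $a\le t-m\le s-a$, then $\beta_m\ge e^{-1/s}\hat\Gamma(\boldsymbol\tau)-e^{-s}$. Indeed, each finite threshold $z=e^{t-m}/\tau_j$ lies in $[e,e^{s-1}]$, so $x>e^{1/s}z$ implies $q_{S_s}(x)>z$.
- For every $m$, $\beta_m\le(d+1)e^{t-m}$.

Let $s_n=s(\lfloor t\rfloor)$, with $n$ large. Groups $m<t/2$ contribute nothing, and groups $m>t$ contribute $O(1/s_n)$ in total. For $t/2\le m\le t$ we have $s(m)\in\{s_n-1,s_n\}$. Among these groups, $s_n+O(1)$ satisfy $a\le t-m\le s(m)-a$, and for them $\beta_m\to\hat\Gamma(\boldsymbol\tau)$ uniformly. Only $O(1)$ others contribute, each by $O(1/s_n)$. This proves the first limit in (15). The second follows in the same way.

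The event $\{\mathbf Y_1\in nA_{\boldsymbol\tau}\}$ is a union of independent events whose probabilities sum to $\sum_l\pi_l^+(nA_{\boldsymbol\tau})=O(1/n)$. This gives the first limit in (2).

The event $\{\mathbf M_n\in nA_{\boldsymbol\tau}\}$ is the union of the independent events $E_{l,i}$ that the pattern of $\boldsymbol\xi_{l,i}$ places a term of $nA_{\boldsymbol\tau}$ at one of the times $1,\dots,n$. Their probabilities are uniformly $O(1/n)$. If the patterns of row $l$ have length $N$, counting shifts gives
$$n\,\pi_l^\vee(nA_{\boldsymbol\tau})\le\sum_iP(E_{l,i})\le\min\big\{(n+N)\,\pi_l^\vee(nA_{\boldsymbol\tau}),\ n\,\pi_l^+(nA_{\boldsymbol\tau})\big\}.$$
Use the first upper bound for groups $m\le t$, where $N\le\log n$ for large $n$. Use the second for groups $m>t$, whose total is $O(1/s_n)$. Then (15) yields $\sum_{l,i}P(E_{l,i})\to\Gamma(\boldsymbol\tau)$, and the second limit in (2) follows.

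*Condition (c) implies (a).* Repeat the construction with the second assertion of Proposition 2.2(b). Each pattern is now a componentwise function of finitely many copies of $\mathbf Z$, and we reserve for it its own finite set of rows of $\{\mathbf Z_{l,n}\}$. The resulting process has the form (1). The calculation used only the laws of the patterns and their independence, so it is unchanged. $\square$

The representation can also preserve the serial tail dependence at all lags. Say that a sequence has *tail measures* $\nu^{(h)}$, $h\ge1$, if the first limit in (2) holds for $(\mathbf Y_1,\dots,\mathbf Y_h)$ with an exponent measure $\nu^{(h)}$ in dimension $hd$.

**Proposition 3.3.** *If a componentwise filter has limits $(\hat\nu,\nu)$ and tail measures of all orders, then some nonlinear M5 process has the same limits and the same tail measures.*

**Proof.** Extend patterns by zeros on both sides. For a measure $\kappa$ on patterns, let $\kappa^{[h]}$ be the sum over $k\in\mathbb Z$ of its images under the window $(\mathbf x_{k+1},\dots,\mathbf x_{k+h})$.

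Fix $S\subset[0,\infty)$ and $w\ge h$. In (13), take $r_m$ to be a multiple of $w$, and cut $(q_S(\mathbf Y_k/n_m))_{k\le r_m}$ into segments of length $w$. Proposition 3.1 for the alphabet $S^w$ gives $(\nu_S^{(w)}/w,\mu)\in\mathcal P(S^w)$ for some $\mu$ with $\mu^\vee=\nu_S$.

Writing the segments of a pattern over $S^w$ one after another, separated by $h$ zeros, is a coordinatewise map to patterns over $S$. Hence pairs $(\kappa^{[h]},\kappa^\vee)$ with $\kappa\in\bigcup_N\mathcal C(S^N)$ approximate
$$\big((\nu_S^{(w)})^{[h]}/w,\ \nu_S\big).$$
Of the windows that meet a segment, $w-h+1$ contribute $\nu_S^{(h)}$ each. The other $2h-2$ contribute mass at most $\|\nu_S^{(h)}\|$ each. Letting $w\to\infty$, we see that such pairs approximate $(\nu_S^{(h)},\nu_S)$.

We may therefore require (14), for both $\kappa_s$ and $\tilde\kappa_m$, with windows of length $s$ and $\nu^{(s)}_{S_s}$ in the first norm. By projection it then holds for windows of every length $h\le s$. For fixed $h$, the calculation for $\mathbf Y_1$ in Theorem 3.2 now applies to $(\mathbf Y_1,\dots,\mathbf Y_h)$, with $hd$ in place of $d$ and $\pi_l^{[h]}$ in place of $\pi_l^+$. $\square$

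Both extensions of the M5 model made in (3) are needed. For bivariate logistic innovations with tail dependence, Section 4 gives filters whose $\hat\nu$ charges the diagonal. With linear signatures, $\hat\nu$ is a countable sum of rescaled logistic exponent measures (Ferreira, 2011, Proposition 2.1), and it cannot charge the diagonal.

Next, let $C_{\mathbf Z}$ be uniform on $[0,\frac12]^2\cup[\frac12,1]^2$. Its density is bounded, so if (3) has limits and all its rows have this copula, then $P(Y_{1,1}>n,Y_{1,2}>n)=O(n^{-2})$. However, the pair $\{1,2\}$ is linked, so some componentwise filter has completely dependent limits.

## 4 The multivariate extremal index of componentwise filters

For Borel sets $B_j$ write $b_j=P(Z_j\in B_j)$. Let $\mathcal K$ be the set of $\mathbf p\in[0,\infty)^d$ such that $\sum_{j\in J}p_j\le1$ for every linked $J$, and
$$P(Z_j\in B_j\text{ for some }j)\ge\mathbf p\cdot\mathbf b-o(\max_jb_j) \tag{16}$$
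uniformly in the sets as $\max_jb_j\to0$. Define
$$\Gamma_{\mathbf Z}(\boldsymbol\tau)=\sup_{\mathbf p\in\mathcal K}\mathbf p\cdot\boldsymbol\tau .$$
The *margins* of a measure $\kappa$ on $\{0,1\}^d$ are the numbers $\kappa(x_j=1)$.

**Proposition 4.1.** *$\Gamma_{\mathbf Z}(\boldsymbol\tau)$ is the minimum of $\|\kappa\|$ over the measures $\kappa\in\mathcal C(\{0,1\})$ with margins $\boldsymbol\tau$.*

**Proof.** Call $\mathbf p\in\mathbb R^d$ valid if $\|\kappa\|\ge\sum_jp_j\kappa(x_j=1)$ throughout $\mathcal C(\{0,1\})$. This cone is closed and contains every $\delta_{\mathbf e_j}$. Hence the minimum exists and is a lower semicontinuous sublinear function of $\boldsymbol\tau$. It is therefore the supremum of $\mathbf p\cdot\boldsymbol\tau$ over the valid $\mathbf p$. The cone is preserved when coordinates are set to zero, so the positive part of a valid vector is valid.

It remains to show that a nonnegative $\mathbf p$ is valid exactly when it belongs to $\mathcal K$. If $\mathbf p$ is valid, the point masses $\delta_{\mathbf 1_J}$ give the conditions on linked sets, and Proposition 2.2(a) gives (16). Conversely, let $\mathbf p\in\mathcal K$ and $\eta>0$. For small $\epsilon$, every $\epsilon$-shock satisfies $(1+\eta)\|\kappa\|\ge\sum_jp_j\kappa(x_j=1)$. This linear inequality extends to $\mathcal C_\epsilon(\{0,1\})$, and we let $\eta\to0$. $\square$

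In the next statement, products of vectors are componentwise.

**Theorem 4.2.** *Let $C_{\mathbf Z}$ be any copula, $\boldsymbol\tau\in(0,\infty)^d$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_d)\in[0,1]^d$. There is a componentwise filter having limits, with marginal extremal indices $\theta_j$, $\hat\Gamma(\boldsymbol\tau)=\hat v$ and $\Gamma(\boldsymbol\tau)=v$, if and only if*
$$\Gamma_{\mathbf Z}(\boldsymbol\theta\boldsymbol\tau)\le v\le\sum_j\theta_j\tau_j,\qquad v+\Gamma_{\mathbf Z}\big((\mathbf 1-\boldsymbol\theta)\boldsymbol\tau\big)\le\hat v\le\sum_j\tau_j. \tag{17}$$
*Its multivariate extremal index at $\boldsymbol\tau$ is then $v/\hat v$.*

**Proof.** *Necessity.* The two upper bounds follow from subadditivity of $\nu$ and $\hat\nu$. Fix $\mathbf p\in\mathcal K$ and $\eta>0$. For componentwise events $\mathbf A=(A_1,\dots,A_d)$ put
$$\Psi(\mathbf A)=(1+\eta)P\Big(\bigcup_jA_j\Big)-\sum_jp_jP(A_j).$$
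By Propositions 2.2(a) and 4.1, there is $\delta_0>0$ such that
$$\Psi(\mathbf A)\ge0\quad\text{whenever}\quad P\Big(\bigcup_jA_j\Big)\le\delta_0. \tag{18}$$
With unions and intersections taken entry by entry, we also have
$$\Psi(\mathbf A\cup\mathbf A')+\Psi(\mathbf A\cap\mathbf A')\le\Psi(\mathbf A)+\Psi(\mathbf A'),$$
because $\bigcup_j(A_j\cap A_j')\subset(\bigcup_jA_j)\cap(\bigcup_jA_j')$. Hence $\Psi$ is subadditive on families whose total union has probability at most $\delta_0$.

Choose $r_m$ so that (13) holds for $\boldsymbol\tau$ and for each $\tau_j\mathbf e_j$. Let $A_j^k=\{\tau_jY_{k,j}>n_m\}$. For large $m$, stationarity gives
$$0\le m\,\Psi\Big(\bigcup_{k\le r_m}\mathbf A^k\Big)\le mr_m\Psi(\mathbf A^1).$$
Letting $m\to\infty$ and then $\eta\to0$, we obtain
$$0\le v-\mathbf p\cdot(\boldsymbol\theta\boldsymbol\tau)\le\hat v-\mathbf p\cdot\boldsymbol\tau .$$
Taking the supremum over $\mathbf p$ in each inequality proves the lower bounds in (17).

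*Sufficiency.* By Proposition 4.1 and convexity, there is $\kappa_1\in\mathcal C(\{0,1\})$ with margins $\boldsymbol\theta\boldsymbol\tau$ and mass $v$. There is also $\kappa_2\in\mathcal C(\{0,1\})$ with margins $(\mathbf 1-\boldsymbol\theta)\boldsymbol\tau$ and minimal mass. By (12), $(\kappa_1+\kappa_2,\kappa_1)\in\mathcal P(\{0,1\})$.

The map $\mathbf x\mapsto(x_1\mathbf e_1,\dots,x_d\mathbf e_d)$ puts each coordinate at a different lag. Applied to $\kappa_1$, it gives the pair $(\sum_j\theta_j\tau_j\delta_{\mathbf e_j},\kappa_1)$. By (12) again, $(\sum_j\tau_j\delta_{\mathbf e_j},\kappa_1)\in\mathcal P(\{0,1\})$. A convex combination now gives $(\hat\kappa,\kappa_1)\in\mathcal P(\{0,1\})$, where $\hat\kappa$ has margins $\boldsymbol\tau$ and mass $\hat v$.

Let $\hat\nu$ and $\nu$ be the images of $\hat\kappa\otimes r^{-2}dr$ and $\kappa_1\otimes r^{-2}dr$ under $(\mathbf x,r)\mapsto(rx_j/\tau_j)_j$, $r>0$. These exponent measures have the required margins and the required values on $A_{\boldsymbol\tau}$.

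For each $r$, the map $\mathbf x\mapsto(q_S(rx_j/\tau_j))_j$ is coordinatewise, fixes $\mathbf 0$ and commutes with maxima. It therefore sends $\mathcal P(\{0,1\})$ into $\mathcal P(S)$, and it vanishes for small $r$. Integrating over $r$ gives condition (c) of Theorem 3.2. $\square$

For comonotone innovations, $\Gamma_{\mathbf Z}(\boldsymbol\tau)=\max_j\tau_j$, and (17) takes the form of the bounds of Martins and Ferreira (2005) and Ehlert and Schlather (2008). To compute $\Gamma_{\mathbf Z}$ in other cases we use the following criterion.

**Proposition 4.3.** *Let $\Gamma_0(\boldsymbol\tau)=E\max_j\tau_jW_j$, where $W_j\ge0$ and $EW_j=1$. Suppose that, uniformly in the sets,*
$$P(Z_j\in B_j\text{ for some }j)\ge\Gamma_0(\mathbf b)-o(\max_jb_j), \tag{19}$$
*and that for each $\boldsymbol\tau$ there are sets with $\mathbf b=\epsilon\boldsymbol\tau$ for which the left side is $\epsilon\Gamma_0(\boldsymbol\tau)+o(\epsilon)$. Suppose also that, whenever $P(Z_j\ne Z_k)>0$, we have $\Gamma_0(\mathbf e_j+\mathbf e_k)>1$ and the law of $(Z_j,Z_k)$ dominates a measure with positive density on a neighbourhood of the diagonal of $(0,\infty)^2$. Then only almost surely equal coordinates are linked, and $\Gamma_{\mathbf Z}=\Gamma_0$.*

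**Proof.** Suppose that $\{j,k\}$ is linked and $P(Z_j\ne Z_k)>0$. Take standardised $X_m=g_m(Z_j)$ and $X_m'=g_m'(Z_k)$ whose difference tends to zero in $L^2$ and almost surely. Then $g_m(s)-g_m'(t)\to0$ for almost every $(s,t)$ near the diagonal. Fubini's theorem on overlapping squares along the diagonal gives constants $c_m$ with $X_m-c_m\to0$ almost surely. The $X_m$ are centred and bounded in $L^2$, so $c_m\to0$. Thus $X_m$ and $X_m'$ tend to zero in probability.

By (19) and $\Gamma_0(\mathbf e_j+\mathbf e_k)>1$, there is $\epsilon>0$ such that
$$P\big(\{Z_j\in B\}\,\triangle\,\{Z_k\in B'\}\big)\ge\epsilon P(Z_j\in B)$$
whenever both events have probability at most $\epsilon$. For large $m$, apply this to $\{X_m^2>y\}$ and $\{X_m'^2>y\}$ and integrate over $y\ge\frac12$. We get
$$E|X_m^2-X_m'^2|\ge\epsilon E\big(X_m^2-\tfrac12\big)^+\ge\epsilon/2,$$
which contradicts the convergence in $L^2$.

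For a set $J$ of equal coordinates, (16) already implies $\sum_{j\in J}p_j\le1$. By (19) and its case of equality, (16) holds exactly when $\mathbf p\cdot\boldsymbol\tau\le\Gamma_0(\boldsymbol\tau)$ for all $\boldsymbol\tau$. Since $\Gamma_0$ is continuous, nondecreasing and sublinear, it is the supremum of these nonnegative linear forms. $\square$

For a max-stable copula $C^*$, let $\nu^*$ be its exponent measure with standard Fréchet margins, and put $\Gamma^*(\boldsymbol\tau)=\nu^*(A_{\boldsymbol\tau})$. When all $\theta_j$ are positive, let $\hat C$ and $C$ be the copulas of $\hat H$ and $H$.

**Proposition 4.4.** *Let $C_{\mathbf Z}=C^*$ be max-stable. Then $\mathcal C(S)$ is the closed convex cone generated by the images of $\nu^*$ under maps $(f_1,\dots,f_d)$, where each $f_j:[0,\infty)\to S$ is Borel and vanishes near zero. Moreover $\Gamma_{\mathbf Z}=\Gamma^*$. In particular, every componentwise filter that has limits and positive marginal extremal indices satisfies $\hat C\le C^*$ and $C\le C^*$.*

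**Proof.** We use the representation $Z_j=\max_iW_{i,j}/R_i$ of de Haan (1984). Here $(R_i,\mathbf W_i)$ is a Poisson process with intensity $dr\otimes P(\mathbf W\in\cdot)$, with $W_j\ge0$ and $EW_j=1$, and $\Gamma^*(\boldsymbol\tau)=E\max_j\tau_jW_j$. Let $i_j$ be the almost surely unique index at which $Z_j$ is attained.

If $W_j=W_k$ almost surely, then $i_j=i_k$. Otherwise $\rho=E\sqrt{W_jW_k}<1$ and $\Gamma^*(\mathbf e_j+\mathbf e_k)>1$. By the Mecke formula (Last and Penrose, 2017, Chapter 4), on $\{i_j\ne i_k\}$ the pair $(1/Z_j,1/Z_k)$ has density
$$h(s,t)=E(W_j;sW_j>tW_k)\;E(W_k;tW_k>sW_j)\;e^{-E\max(sW_j,tW_k)}.$$
This is positive near the diagonal. Since $E\min(sW_j,tW_k)\le\rho(s+t)/2$, we have $h(s,t)^2e^{s+t}\le e^{-(1-\rho)(s+t)}$, which is integrable. The Cauchy–Schwarz inequality and absolute continuity of this integral give
$$P(Z_j\in B_j,\ Z_k\in B_k,\ i_j\ne i_k)=o\big(\max(b_j,b_k)\big)$$
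uniformly in the sets.

Let $X_j=f_j(Z_j)$ and $b_j=P(X_j\ne0)$. Split $\mathbf X$ into the vectors $(X_j1\{i_j=i\})_j$. As in (11), $\mathcal L(\mathbf X)$ is within $o(\max_jb_j)$ of the sum $\kappa$ of their laws. By the Mecke formula, $\kappa$ is the average, over an independent copy $\mathbf Z'$ of $\mathbf Z$, of the images of $\nu^*$ under
$$\mathbf z\mapsto\big(f_j(z_j)\,1\{z_j>Z_j'\}\big)_j. \tag{20}$$

For a map $f$ with $f(0)=0$, the Lebesgue measure of $\{r:f(w/r)\ne0\}$ is proportional to $w$. Hence any coordinatewise image $\kappa'$ of $\nu^*$ with $\kappa'(x_j\ne0)=b_j'$ has mass at least $E\max_jW_jb_j'=\Gamma^*(\mathbf b')$. As $\kappa(x_j\ne0)=b_j$, Jensen's inequality gives $\|\kappa\|\ge\Gamma^*(\mathbf b)$. This proves (19) for $\Gamma^*$, and upper half-lines give equality. Proposition 4.3 yields $\Gamma_{\mathbf Z}=\Gamma^*$.

Linked coordinates are equal, so point masses with linked support are multiples of images of $\nu^*$. Together with (20), this shows that $\mathcal C(S)$ lies in the stated cone. Conversely, let the $f_j$ vanish near zero and apply (20) to $f_j(\cdot/m)$. These maps define $O(1/m)$-shocks which, multiplied by $m$, converge to the image of $\nu^*$ under $(f_1,\dots,f_d)$.

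Finally, (17) and subadditivity of $\Gamma^*$ give $\hat\Gamma\ge\Gamma^*$ and $\Gamma(\tau_1/\theta_1,\dots,\tau_d/\theta_d)\ge\Gamma^*(\boldsymbol\tau)$. These are the inequalities $\hat C\le C^*$ and $C\le C^*$. $\square$

For innovations that are not max-stable, a filter can collect dependence from several corners of the copula.

**Proposition 4.5.** *Let $C_{\mathbf Z}$ be the Student copula with $\alpha>0$ degrees of freedom and nonsingular correlation matrix $\Sigma$, and let $\mathbf G\sim N(\mathbf 0,\Sigma)$. Then no pair is linked, and*
$$\Gamma_{\mathbf Z}(\boldsymbol\tau)=\frac{E\max_j\tau_j|G_j|^\alpha}{E|G_1|^\alpha}.$$

**Proof.** Denote the right side by $\Gamma_0$, and put $\mu=E|G_1|^\alpha$. We may replace $\mathbf Z$ by $\mathbf T=R\mathbf G$, where $R$ is independent of $\mathbf G$ with density $c_\alpha r^{-\alpha-1}e^{-\alpha/(2r^2)}$. Given $\mathbf G$, the density of $T_j$ at a point $z$ with $zG_j>0$ is
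$$c_\alpha|G_j|^\alpha|z|^{-\alpha-1}e^{-\alpha G_j^2/(2z^2)}.$$
Its unconditional density is therefore at most $c_\alpha(\mu/2)|z|^{-\alpha-1}$.

Suppose first that every $B_j$ lies outside $[-M,M]$, and let $b_j^\pm=P(T_j\in B_j,\ \pm T_j>0)$. Then
$$P(T_j\in B_j\mid\mathbf G)\ge\frac2\mu\,|G_j|^\alpha e^{-\alpha G_j^2/(2M^2)}\,b_j^{\operatorname{sign}G_j}.$$
Take the maximum over $j$, average the bounds for $\mathbf G$ and $-\mathbf G$, and take expectations. The probability of the union is at least
$$\mu^{-1}E\max_jb_j|G_j|^\alpha e^{-\alpha G_j^2/(2M^2)}\ge\Gamma_0(\mathbf b)-\eta_M\max_jb_j,$$
where $\eta_M\to0$ as $M\to\infty$.

For general sets, split each $B_j$ into its parts inside and outside $[-M,M]$, with probabilities $b_j'$ and $b_j''$. On the strip $|z_j|\le M$, the density of $(T_j,T_k)$ is at most a constant times the product of its margins. Hence the probability of the union is at least
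$$\Gamma_0(\mathbf b'')+\sum_jb_j'-\eta_M\max_jb_j-O_M(\max_jb_j^2).$$
Since $\Gamma_0(\mathbf b)\le\Gamma_0(\mathbf b'')+\sum_jb_j'$, this proves (19). The sets $\{|z|>z_j\}$ give equality, by dominated convergence, because $r^\alpha P(R>r)$ is bounded and has a positive limit. The remaining hypotheses of Proposition 4.3 hold because $\Sigma$ is nonsingular. $\square$

For monotone filters, only the upper corner matters if no pair is linked.

**Proposition 4.6.** *Suppose that $C_{\mathbf Z}$ is in the domain of attraction of a max-stable $C^*$ and that no pair is linked. If the $\Phi_j$ in (1) are nondecreasing and the filter has limits, then (17) holds with $\Gamma^*$ in place of $\Gamma_{\mathbf Z}$.*

**Proof.** Let the events $A_j$ be increasing, and put $X_j=1_{A_j}$. Then $a_{i,j}$ is nondecreasing in $\xi_{i,j}$. When the other innovations are fixed, so is the indicator of $A_j\cap\{\sigma_j=i\}$ for finite $i$. Thus the shocks in (11) come from upper half-lines. For these, the domain of attraction condition gives
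$$P(Z_j\in B_j\text{ for some }j)=\Gamma^*(\mathbf b)+o(\max_jb_j)$$
uniformly. Up to mass $O(\delta/u)$, the remaining term $\mathcal L(\mathbf X^\infty)$ is carried by the unit vectors.

It follows that (18) holds for increasing events whenever $\mathbf p\ge\mathbf 0$ and $\mathbf p\cdot\boldsymbol\tau\le\Gamma^*(\boldsymbol\tau)$ for all $\boldsymbol\tau$. Increasing events are closed under unions and intersections, so the proof of necessity in Theorem 4.2 applies. $\square$

## 5 The tail dependence of componentwise filters

Let $d=2$; in higher dimension the results apply to each pair of components. For $\theta_1,\theta_2>0$, the upper tail dependence coefficients of the two limits are
$$\lambda^{(\hat C)}=2-\hat\Gamma(1,1),\qquad\lambda^{(C)}=2-\Gamma(1/\theta_1,1/\theta_2).$$
Ferreira (2011) observed that either can be the larger. When the marginal extremal indices are equal, their joint range depends on the innovation copula through the single number
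$$\lambda_{\mathbf Z}=2-\Gamma_{\mathbf Z}(1,1).$$

**Proposition 5.1.** *Let $C_{\mathbf Z}$ be any bivariate copula.*

(a) *Every componentwise filter that has limits, with $\theta_1,\theta_2>0$, satisfies $\lambda^{(\hat C)}\le\lambda_{\mathbf Z}$ and $\lambda^{(C)}\le\lambda_{\mathbf Z}$.*

(b) *For $\theta\in(0,1]$, the pairs of coefficients attained by such filters with $\theta_1=\theta_2=\theta$ are exactly those with*
$$0\le\lambda^{(C)}\le\lambda_{\mathbf Z},\qquad0\le\lambda^{(\hat C)}\le\theta\lambda^{(C)}+(1-\theta)\lambda_{\mathbf Z}.$$

**Proof.** The two lower bounds in (17) and subadditivity of $\Gamma_{\mathbf Z}$ give $\hat\Gamma\ge\Gamma_{\mathbf Z}$. The first lower bound at $\boldsymbol\tau=(1/\theta_1,1/\theta_2)$ gives $\Gamma(1/\theta_1,1/\theta_2)\ge\Gamma_{\mathbf Z}(1,1)$. This proves (a). For (b), apply Theorem 4.2 with $\boldsymbol\tau=(1,1)$, $v=\theta(2-\lambda^{(C)})$ and $\hat v=2-\lambda^{(\hat C)}$. $\square$

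Thus, for equal marginal indices, passing from $\hat H$ to $H$ can raise the tail dependence all the way from 0 to $\lambda_{\mathbf Z}$. It can lower it by at most $(1-\theta)(\lambda_{\mathbf Z}-\lambda^{(C)})$.

For the logistic copula with $\Gamma^*(\boldsymbol\tau)=(\tau_1^\alpha+\tau_2^\alpha)^{1/\alpha}$, Proposition 4.4 gives $\lambda_{\mathbf Z}=2-2^{1/\alpha}$, which is the coefficient of the innovations themselves.

For the Student copula with $\alpha$ degrees of freedom and correlation $\rho\in(-1,1)$, the upper tail dependence coefficient is
$$\lambda_\alpha(\rho)=\frac{E\min(G_1^+,G_2^+)^\alpha}{E(G_1^+)^\alpha}=2\,t_{\alpha+1}\Big(-\sqrt{(\alpha+1)(1-\rho)/(1+\rho)}\Big),$$
where $t_{\alpha+1}$ is the Student distribution function (Demarta and McNeil, 2005). Splitting the expectation in Proposition 4.5 according to the signs of $G_1$ and $G_2$ gives
$$\lambda_{\mathbf Z}=\lambda_\alpha(\rho)+\lambda_\alpha(-\rho).$$
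Hence no componentwise filter with limits has more tail dependence than the absolute values of its Student innovations. If the maximal correlation of $C_{\mathbf Z}$ is one, then $\lambda_{\mathbf Z}=1$, whatever the tails of the copula.

These results concern joint probabilities of the same order as the marginal ones. When $\lambda_{\mathbf Z}=0$, they show that both limits have independent components, but they do not describe the smaller joint tail. Whether a representation like (3) holds at that order remains open.

## References

Ahlswede, R. and Gács, P. (1976) Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 4, 925–939.

de Haan, L. (1984) A spectral representation for max-stable processes. Ann. Probab., 12, 1194–1204.

Demarta, S. and McNeil, A.J. (2005) The t copula and related copulas. Int. Statist. Rev., 73, 111–129.

Dombry, C., Hashorva, E. and Soulier, P. (2018) Tail measure and spectral tail process of regularly varying time series. Ann. Appl. Probab., 28, 3884–3921.

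Ehlert, A. and Schlather, M. (2008) Capturing the multivariate extremal index: bounds and interconnections. Extremes, 11, 353–377.

Ferreira, H. (2011) Multivariate maxima of moving multivariate maxima. arXiv:1106.1390.

Ferreira, H. and Ferreira, M. (2020) Dissecting the multivariate extremal index and tail dependence. REVSTAT, 18, 501–520.

Friedgut, E. (1999) Sharp thresholds of graph properties, and the k-SAT problem. With an appendix by J. Bourgain. J. Amer. Math. Soc., 12, 1017–1054.

Jacod, J. and Shiryaev, A.N. (2003) Limit Theorems for Stochastic Processes. Second edition. Springer, Berlin.

Janßen, A. (2019) Spectral tail processes and max-stable approximations of multivariate regularly varying time series. Stochastic Process. Appl., 129, 1993–2009.

Kamath, S. and Anantharam, V. (2016) On non-interactive simulation of joint distributions. IEEE Trans. Inform. Theory, 62, 3419–3435.

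Keevash, P., Lifshitz, N., Long, E. and Minzer, D. (2024) Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc., 37, 245–279.

Last, G. and Penrose, M. (2017) Lectures on the Poisson Process. Cambridge University Press, Cambridge.

Martins, A.P. and Ferreira, H. (2005) The multivariate extremal index and the dependence structure of a multivariate extreme value distribution. Test, 14, 433–448.

Mentemeier, S. and Wintenberger, O. (2022) Asymptotic independence ex machina: extreme value theory for the diagonal SRE model. J. Time Ser. Anal., 43, 750–780.

Nandagopalan, S. (1990) Multivariate extremes and estimation of the extremal index. Ph.D. dissertation, University of North Carolina.

Patton, A.J. (2006) Modelling asymmetric exchange rate dependence. Int. Econ. Rev., 47, 527–556.

Smith, R.L. and Weissman, I. (1996) Characterization and estimation of the multivariate extremal index. Technical report, University of North Carolina.

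Witsenhausen, H.S. (1975) On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 28, 100–113.

Yu, L., Anantharam, V. and Chen, J. (2021) Graphs of joint types, noninteractive simulation, and stronger hypercontractivity. arXiv:2102.00668.
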